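# A Short Proof of the Nyström Quantization Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Tsang and Kwok (2008) bounded the Frobenius error of the Nyström approximation by the error of quantizing the data with the landmark points. This paper gives a proof of their bound in about a dozen lines. Each entry of the error matrix is written in terms of differences of a single kind, in which one sample is replaced by its closest landmark. Only one estimate on the kernel is then needed, and no block decomposition, perturbation lemma or feature space appears. The proof covers symmetric kernels, definite or not, under a weaker Lipschitz assumption. The resulting bound is smaller than the original by at least the size of the largest cluster, and it can hold with equality.

## 1. Introduction

A kernel method on $n$ samples works with an $n\times n$ matrix $K$, which is often too large to store or factorize. The Nyström method (Williams & Seeger, 2001) replaces $K$ by a low-rank matrix built from $m$ landmark points. A common choice of landmarks is the set of $k$-means centers. This choice rests on the main result of (Zhang et al., 2008), their Proposition 3, which bounds the approximation error in terms of the $k$-means objective; see also (Zhang & Kwok, 2010). We know of three approaches to estimates of this type, and review them in turn.

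The original approach works with blocks. In (Zhang et al., 2008), the clusters are padded with virtual samples to a common size $T$, and the data are regrouped into $T$ sets containing one point from each cluster. This cuts $K$ into $T^2$ blocks. Each block is expanded around the kernel matrix of the landmarks, using three auxiliary matrices. The resulting four-term bound is summed over the blocks by repeated use of the Cauchy–Schwarz inequality.

A second approach works with entries, and is the closest to ours. In (Cai et al., 2021, Theorem 3.2) and (Cai et al., 2022, Theorem 2.1), a perturbation lemma for bilinear forms gives a four-term bound on each entry of the error, and hence a max-norm bound. These results take the landmarks from the data, and allow indefinite kernels and pseudo-inverses. Two of the four terms are estimated by norms of vectors of length $m$, which costs a factor $\sqrt m$. As stated, they therefore do not recover the first term of the 2008 bound when $m$ is large compared with $T^2$.

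A third approach applies to positive semi-definite kernels, for which the Nyström method is an orthogonal projection in feature space. The error matrix is then positive semi-definite and is controlled by its trace (see, e.g., Gittens & Mahoney, 2013). Its diagonal is the squared power function of kernel interpolation (Wu & Schaback, 1993), which can be bounded by a best-approximation argument. Oglic and Gärtner (2017) work in feature space to analyze kernel $k$-means++ landmarks, and Kohout (2026, Theorem 2.6) bounds the mean squared power function of the Gaussian kernel by the quantization error. This route needs definiteness, which the original proof does not use.

We keep the expansion around the closest landmarks from (Zhang et al., 2008), and the entrywise viewpoint from (Cai et al., 2021; 2022). The simplification comes from evaluating the cross terms of the expansion exactly and pairing them with the remaining kernel values before estimating anything. Every quantity left then has the same form, so one estimate handles all of them. The error is dominated entrywise by the sum of two rank-one matrices, whose norms can be read off.

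Section 2 fixes the notation and states the bound to be proved. Section 3 contains the proof, which is complete by the end of Section 3.3, followed by some consequences. Section 4 shows that the new constants are best possible, and Section 5 concludes.

## 2. Nyström Method

Let $\mathcal X=\{x_i\}_{i=1}^n$ be the samples and $\mathcal Z=\{z_p\}_{p=1}^m$ the landmarks, all in a Euclidean space. The landmarks need not be samples. For a real symmetric kernel $k$, set

$$K_{ij}=k(x_i,x_j),\qquad E_{ip}=k(x_i,z_p),\qquad W_{pq}=k(z_p,z_q).$$

As in (Zhang et al., 2008), $W$ is taken to be invertible. The Nyström approximation of $K$ is $EW^{-1}E'$, where the prime denotes transposition. Its error is

$$R=K-EW^{-1}E',\qquad \mathcal E=\|R\|_F .$$

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms.

Let $\bar x_i\in\mathcal Z$ be the landmark closest to $x_i$, with ties broken arbitrarily, and put

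$$d_i=\|x_i-\bar x_i\|,\qquad e=\sum_{i=1}^n d_i^2 .$$

Thus $e$ is the quantization error. Let $T$ be the largest number of samples assigned to one landmark, so that $n\le mT$.

Zhang et al. (2008) assume that

$$(k(a,b)-k(c,d))^2\le C\left(\|a-c\|^2+\|b-d\|^2\right)\quad\text{for all }a,b,c,d, \tag{1}$$

with a constant $C$ that they denote by $C_{\mathcal X}^k$. Their theorem states that

$$\mathcal E\le 4T\sqrt{mCeT}+mCTe\,\|W^{-1}\|_F. \tag{2}$$

## 3. Error Analysis of the Nyström Method

We begin with an exactness property (Section 3.1), use it to bound one entry of $R$ (Section 3.2), and then take the Frobenius norm (Section 3.3). Throughout, we assume only the following special case of (1), in which the second argument stays fixed:

$$|k(x_i,y)-k(\bar x_i,y)|\le\sqrt C\,d_i\qquad\text{for all } i \text{ and all } y\in\mathcal X\cup\mathcal Z. \tag{3}$$

### 3.1. Observation

Let $u(x)=(k(x,z_1),\dots,k(x,z_m))'$, so that $R_{ij}=k(x_i,x_j)-u(x_i)'W^{-1}u(x_j)$.

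**Proposition 1.** *If at least one of $x,y$ is a landmark, then $u(x)'W^{-1}u(y)=k(x,y)$.*

*Proof.* By symmetry, suppose $y=z_q$. Then $u(y)$ is the $q$th column of $W$, so $W^{-1}u(y)$ is the $q$th unit vector. The product is therefore the $q$th coordinate of $u(x)$, namely $k(x,z_q)$. $\square$

This interpolation property is standard, for example in cross approximation (Bebendorf, 2000). Zhang et al. (2008) state it as motivation, for the case where both points are landmarks.

### 3.2. Approximation Error of a Single Entry

**Proposition 2.** *Under (3), for all $i,j$,*

$$|R_{ij}|\le 2\sqrt C\,d_i+mC\,\|W^{-1}\|_2\,d_id_j. \tag{4}$$

*Proof.* Put $b_i=u(x_i)-u(\bar x_i)$ and multiply out $b_i'W^{-1}b_j$. Three of the four terms involve a landmark, so by Proposition 1 they are values of $k$. The fourth is $k(x_i,x_j)-R_{ij}$. Hence

$$R_{ij}=\big[k(x_i,x_j)-k(\bar x_i,x_j)\big]-\big[k(x_i,\bar x_j)-k(\bar x_i,\bar x_j)\big]-b_i'W^{-1}b_j. \tag{5}$$

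By (3), both brackets and all $m$ coordinates of $b_i$ are at most $\sqrt C\,d_i$ in absolute value. In particular $\|b_i\|\le\sqrt{mC}\,d_i$ for every $i$. Since $|b_i'W^{-1}b_j|\le\|W^{-1}\|_2\|b_i\|\|b_j\|$, this gives (4). $\square$

### 3.3. Approximation Error of the Whole Matrix

**Proposition 3.** *Under (3), and in particular under (1),*

$$\mathcal E\le 2\sqrt{nCe}+mCe\,\|W^{-1}\|_2. \tag{6}$$

*Consequently, (2) holds.*

*Proof.* The $n\times n$ matrices with $(i,j)$ entries $d_i$ and $d_id_j$ have Frobenius norms $\sqrt{ne}$ and $e$, respectively. So (4) and the triangle inequality give (6). Then (2) follows from $n\le mT$, $T\ge1$ and $\|W^{-1}\|_2\le\|W^{-1}\|_F$. $\square$

This completes the proof of the theorem. The first term of (6) is smaller than the first term of (2) by a factor of at least $2T$, and the second term is smaller by a factor of at least $T$. The cluster sizes enter only in this final comparison.

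In matrix terms, (5) is an instance of a classical fact: a Schur complement is unchanged when pivot rows and columns are subtracted from the others. Here the row and column of $\bar x_i$ are subtracted from those of $x_i$.

### 3.4. Positive Semi-Definite Kernels

For a positive semi-definite kernel, the second term of (6) can be dropped. The proof is the trace argument recalled in Section 1, with (5) in place of the projection in feature space. It is not needed for Proposition 3.

**Proposition 4.** *If $k$ is positive semi-definite and satisfies (3), then*

$$\mathcal E\le\operatorname{tr}R\le2\sqrt{nCe}. \tag{7}$$

*Proof.* For $v\in\mathbb R^n$, the number $v'Rv$ is the quadratic form of the kernel matrix $\begin{pmatrix}K&E\\E'&W\end{pmatrix}$ at the vector $(v,-W^{-1}E'v)$. So $R$ is positive semi-definite, and summing $R_{ij}^2\le R_{ii}R_{jj}$ over $i,j$ gives $\mathcal E\le\operatorname{tr}R$. Since $b_i'W^{-1}b_i\ge0$, (5) and (3) give $R_{ii}\le2\sqrt C\,d_i$. Finally, $\sum_i d_i\le\sqrt{ne}$. $\square$

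For fixed $n$ and $C$, the right side of (7) depends on the landmarks only through $e$. Minimizing it is therefore exactly the $k$-means problem, which supports the sampling scheme of (Zhang et al., 2008).

### 3.5. The Constant $C$ for Common Kernels

Let $k(x,y)=\kappa(\|x-y\|/\sigma)$, where $\kappa$ is $\ell$-Lipschitz on $[0,\infty)$. Since $\big|\|x_i-y\|-\|\bar x_i-y\|\big|\le d_i$, condition (3) holds with $C=\ell^2/\sigma^2$. Table 1 lists three cases.

*Table 1. Valid constants in (3).*

| kernel | $\kappa(\alpha)$ | $C$ |
|---|---|---|
| Gaussian | $\exp(-\alpha^2)$ | $2\exp(-1)/\sigma^2$ |
| Laplacian | $\exp(-\alpha)$ | $1/\sigma^2$ |
| inverse distance | $(\alpha+\epsilon)^{-1}$, $\epsilon>0$ | $1/(\sigma^2\epsilon^4)$ |

For the polynomial kernel $(x'y+\epsilon)^p$ with $\epsilon\ge0$ and integer $p\ge1$, suppose that all samples and landmarks lie in the ball of radius $\rho$ about the origin. On this ball the gradient in $x$ has norm at most $p\rho(\rho^2+\epsilon)^{p-1}$, and this number can be taken as $\sqrt C$.

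## 4. Examples

One family of kernels shows that the constants in (6) and (7) cannot be lowered in general, even under the full assumption (1).

**Proposition 5.** *For $m=1$ and every $n$, there are data with $e>0$ and a symmetric kernel satisfying (1) for which (6) is an equality. There are also positive semi-definite kernels satisfying (1) for which $\mathcal E/(2\sqrt{nCe})$ is arbitrarily close to $1$.*

*Proof.* For $w\ne0$, define on the real line

$$k(x,y)=w-1+\tfrac12\big(|x+y|-|x-y|\big).$$

With $s=a-c$ and $t=b-d$, we have

$$|k(a,b)-k(c,d)|\le\tfrac12\big(|s+t|+|s-t|\big)=\max(|s|,|t|),$$

so (1) holds with $C=1$. Take $z_1=-1$ and $x_1=\dots=x_n=1$. Then $e=4n$ and $W=w$, and every entry of $R$ equals $w-(w-2)^2/w=4-4/w$.

If $w<0$, then $\mathcal E=4n+4n/|w|$, which is the right side of (6).

If $w\ge1$, then $k$ is positive semi-definite, because $k(x,y)=w-1+\langle f_x,f_y\rangle$ with $f_x=\operatorname{sgn}(x)\mathbf 1_{[0,|x|]}\in L^2(\mathbb R)$. In this case $\mathcal E/(2\sqrt{nCe})=1-1/w$, which tends to $1$ as $w\to\infty$. $\square$

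## 5. Conclusion

The bound of (Zhang et al., 2008) follows from the identity (5), the Lipschitz condition in one argument, and the norms of two rank-one matrices. The argument applies to every kernel and landmark set covered by the original proof. It also shows that the dependence on the largest cluster size can be removed, and that the dependence on $W^{-1}$ is needed only for indefinite kernels.

## References

Bebendorf, M. (2000). Approximation of boundary element matrices. *Numerische Mathematik*, 86, 565–589.

Cai, D., Chow, E., & Xi, Y. (2022). Data-driven linear complexity low-rank approximation of general kernel matrices: A geometric approach. arXiv:2212.12674.

Cai, D., Nagy, J., & Xi, Y. (2021). Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets. arXiv:2102.05215.

Gittens, A., & Mahoney, M. W. (2013). Revisiting the Nyström method for improved large-scale machine learning. arXiv:1303.1849.

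Kohout, J. (2026). A fixed-landmark approximation of the maximum mean discrepancy: Guarantees and position among MMD estimators. arXiv:2612.22417.

Oglic, D., & Gärtner, T. (2017). Nyström method with kernel k-means++ samples as landmarks. *Proceedings of the 34th International Conference on Machine Learning* (pp. 2652–2660).

Williams, C., & Seeger, M. (2001). Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems 13* (pp. 682–688).

Wu, Z., & Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, 13, 13–27.

Zhang, K., & Kwok, J. T. (2010). Clustered Nyström method for large scale manifold learning and dimension reduction. *IEEE Transactions on Neural Networks*, 21, 1576–1587.

Zhang, K., Tsang, I. W., & Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. *Proceedings of the 25th International Conference on Machine Learning* (pp. 1232–1239).
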